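# Exact Reachable Set and Minimum Damping Time of a Pendulum-like Platform with Two Moving Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the states that a hanging manipulation platform with two internal moving masses can reach in a given time. The platform hangs from a spherical joint, either directly or through any number of passive rigid links. The two rails are non-parallel, and neither lies in the plane through the attachment point that is parallel to both. Strokes may be arbitrarily short, but speeds and forces are not bounded. For all masses, lengths and inertias, the balance of angular momentum about the suspension point turns out to be the only restriction. Under gravity alone, two states can be joined in time $T$ exactly when their angular momenta have the same vertical component and differ by less than $T$ times the supremum of the gravity torque. For the directly suspended platform, an exact criterion also holds within any bounded connected open set of configurations, such as a small tilt tolerance. A second result characterizes the wind torques that feedback can withstand.

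**Keywords:** Under-actuated system, moving mass, reachable set, minimum time, disturbance rejection

## 1. Introduction

Hanging a manipulator from a helicopter or a crane keeps the carrier away from the work site, but the base of the manipulator then swings. Kim et al. (2018) proposed to damp this motion with two masses sliding on the platform, while propellers control the yaw angle. Using partial feedback linearization (PFL; Spong, 1994), they observed that holding the platform level leaves the masses oscillating. They then designed a feedback meant to bring both to rest, and supported it by a local stability sketch and simulations.

The underlying design question is how much such actuators can achieve. The masses are light and their rails are short. The wire adds passive degrees of freedom, and the linearized system may be uncontrollable. It is therefore unclear which motions can be stopped, how quickly, and against how much wind.

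Several lines of work bear on this question. Reorientation by internal motion at zero angular momentum is the falling cat effect (Montgomery, 1993; Walsh and Sastry, 1995). The closest work with gravity is Shen et al. (2004), which gives conditions for local equilibrium controllability by shape change. Recurrence yields global controllability once a rank condition is verified (Lobry, 1974; for internal masses, Vetchanin and Kilin, 2016), but it gives no transfer time. Bressan and Rampazzo (2010) studied stabilization by moving constraints, and Bressan and Wang (2009) studied reachability over long times from nearly resting states. Kazandjian et al. (2025) proved small-time controllability for particular systems with controlled potentials. Exact minimum times are available for low-order oscillator models, e.g., Keppler (2026). To our knowledge, the reachable set of the nonlinear hanging platform has not been determined.

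This paper computes that set for every horizon. The result holds for any number of passive links and all inertial parameters, under one explicit condition on the rails. It gives the minimum damping time in closed form, and its construction also gives an exact wind threshold. As in Kim et al. (2018), the suspension is modeled as rigid and the actuator forces are not limited.

The main difficulty is to verify a rank condition at every configuration and for every parameter value. By analyticity, it can be checked with a moving mass sent to infinity, although the actual stroke is short. In that limit the mass pulls the chain into a line, and the question becomes a $2\times2$ eigenvector problem. Two further ideas are borrowed: the link between controllability and observability of Hamiltonian systems (van der Schaft, 1982), and speeding up a control until lower-order forces are negligible (see Coron, 2007).

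Section 2 gives the model and a motivating example. Section 3 states and proves the results. Section 4 applies them to the example, and Section 5 concludes.

## 2. System Model and Problem Statement

### 2.1 Description of the system and control goals

The suspension point is the origin, and $e_z$ points upward. The wire is a chain of $N\ge0$ massless rigid links of lengths $\ell_j>0$ with frictionless spherical joints. Joint $0$ is the suspension point, and joints $1,\dots,N-1$ carry point masses $\mu_j>0$. Joint $N$, called the hook, is a point of the platform. For $N=0$, the platform and its wires swing as one rigid body, which is the model of Kim et al. (2018).

The platform has positive mass and positive definite inertia about its center of mass. In a platform frame with origin at the hook, the moving masses $m_1,m_2>0$ are located at
$$r_a=r_a^0+s_ae_a,\qquad |e_a|=1,\qquad a=1,2 .$$
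Throughout the paper it is assumed that
$$\det(e_1,e_2,r_a^0)\neq0,\qquad a=1,2. \tag{1}$$
For horizontal rails, (1) says that they are not parallel and that neither is at the height of the hook.

The manipulator has $n\ge0$ actuated revolute or prismatic joints $s_3,\dots,s_{n+2}$. A locked manipulator counts as part of the platform, so $n=0$ is the case in which only the two masses act.

Let $R$ be the platform attitude and $\nu_j$ the direction of link $j$ in the platform frame. The passive coordinates are $q=(R,\nu)\in Q=SO(3)\times(S^2)^N$, and $y=(q,s)$ is the configuration. Collocated PFL realizes any smooth $s(t)$, so an *input* will mean a smooth function $v=\dot s$. Write the kinetic energy and the passive momentum as
$$K=\tfrac12\dot q^TM\dot q+\dot q^TAv+\tfrac12v^TM_sv,\qquad p=M\dot q+Av ,$$
and put $E=M_s-A^TM^{-1}A$. The equations of motion are
$$\dot q=\partial_pH,\qquad \dot p=-\partial_qH+f_{\rm ext},\qquad \dot s=v, \tag{2}$$
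$$H=\tfrac12p^TM^{-1}p-p^TM^{-1}Av-\tfrac12v^TEv .$$
The force $f_{\rm ext}$ comes from gravity and from a torque $d\in\mathbb R^3$ applied to the platform by propellers or wind. A *state* is a triple $(y,p,v)$. It determines all positions and velocities.

Split $p=(L,p_\nu)$, where $L$ is conjugate to rotations of the whole system and $p_\nu$ is conjugate to $\nu$. Then $L$ is the total angular momentum about the origin, and
$$\dot L=\tau(y)+d,\qquad \tau(y)=g\,e_z\times c(y). \tag{3}$$
Here $c$ is the total mass times the position of the center of mass.

The configuration must stay in a nonempty, bounded, connected, open set $\mathcal O\subset Q\times\mathbb R^{n+2}$.

- If $N=0$, any such set is allowed.
- If $N\ge1$, we require $\mathcal O=Q\times\mathcal S$, so that only the actuated coordinates are restricted.

Define the set of averaged gravity torques
$$\Gamma=\operatorname{conv}\tau(\mathcal O)\subset e_z^\perp .$$
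The goals are to find:

1. all states that can be reached at a given time without leaving $\mathcal O$;
2. the least time in which the platform, the links and the masses can be stopped;
3. the wind torques that can be withstood indefinitely.

### 2.2 Motivating example

Let $N=n=0$. Let $e_1,e_2,e_3$ be orthonormal, with $e_3$ upward at $R=I$, and take $r_a=s_ae_a-he_3$ with $h>0$ and $|s_a|<\bar s$. Suppose that the platform is symmetric about both vertical coordinate planes and has its center of mass below the origin.

If the attitude is held at $R=I$, then
$$L=-h\sum_a m_a\dot s_a\,e_3\times e_a,\qquad \tau=g\sum_a m_as_a\,e_3\times e_a . \tag{4}$$
For $d=0$, (3) gives $h\ddot s_a+gs_a=0$. The masses oscillate forever, as observed by Kim et al. (2018).

Linearization also suggests little authority. Let $\beta$ be the tilt toward $e_1$, and let $J_p$ and $c_0$ be the corresponding moment of inertia and first moment at $s=0$. With $\phi=\beta+m_1hs_1/J_p$ and $h^*=J_p/c_0$,
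$$J_p\ddot\phi+gc_0\phi=d_\beta-gm_1(1-h/h^*)\,s_1 . \tag{5}$$
A resonant square wave $d_\beta$ with amplitude above $gm_1\bar s\,|1-h/h^*|$ makes (5) unbounded for every input. For long wires, $h$ is close to the depth $h^*$ of the center of oscillation, so this amplitude is small. At $h=h^*$, the oscillation in (5) is uncontrollable.

Section 4 will show that both limitations disappear in the nonlinear model once any tilt is tolerated. The proofs use the following standard facts, due to Chow, Krener, Lobry and others; see Agrachev and Sachkov (2004, Chs. 5 and 8).

**Theorem 1.** *Let $\mathcal X$ be a family of smooth vector fields on a connected manifold. Suppose that it is bracket generating, i.e., its fields and their iterated brackets span every tangent space.*

1. *If $\mathcal X=-\mathcal X$, every point is attainable from every point.*
2. *The closures of attainable sets do not change if one adds to $\mathcal X$ a nonnegative combination of its fields, or the negative of a complete field of $\mathcal X$ whose recurrent points are dense.*
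3. *A dense attainable set is the whole manifold.*
4. *From every point, some concatenation of flows with positive durations has an endpoint whose derivative with respect to the durations is surjective.*

## 3. Oscillation Damping at the Angular Momentum Limit

The main result says that (3) is the only obstruction.

**Theorem 2.** *Assume (1), and let $\mathcal O$ be as in Section 2.1. Let $d$ be constant and $T>0$. Consider two states with configurations in $\mathcal O$ and angular momenta $L_0,L_1$. An input steers the first exactly to the second in time $T$, without leaving $\mathcal O$, if and only if*
$$\frac{L_1-L_0}{T}-d\in\Gamma. \tag{6}$$
*Moreover, $\Gamma$ is open in the horizontal plane.*

If $\mathcal O=Q\times\mathcal S$, then $\Gamma$ is invariant under rotations about $e_z$. Hence it is the open disc of radius $g\bar c$, where
$$\bar c=\sup_{\mathcal O}|c|=\sum_{j=1}^N\bar m_j\ell_j+\sup_{s\in\mathcal S}|c_P(s)| .$$
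Here $\bar m_j$ is the total mass carried by link $j$, and $c_P$ is the first moment of the loaded platform about the hook. This gives the minimum time, understood as an infimum.

**Corollary 3.** *Assume (1), $\mathcal O=Q\times\mathcal S$ and $d=0$. Two states can be joined if and only if $e_z\cdot L_0=e_z\cdot L_1$. In that case the possible transfer times are exactly*
$$T>T^*=\frac{|L_1-L_0|}{g\bar c}.$$

In particular, every state with $e_z\cdot L_0=0$ can be brought to rest in any time above $|L_0|/(g\bar c)$. The final yaw angle, mass positions and manipulator posture can be prescribed, and no propeller is needed. If $e_z\cdot L_0\ne0$, a constant vertical torque removes that component by Theorem 2. The same formula then holds with the horizontal part of $L_0$.

The proof of Theorem 2 has four parts. The first two establish rank conditions for the attitude and for the links. The third deduces controllability without gravity, and the fourth restores gravity.

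### 3.1 Reorientation at zero angular momentum

Let $\mathcal H$ be the distribution on $Q\times\mathbb R^{n+2}$ formed by the velocities $(\dot q,\dot s)$ with $L=0$. Stroke limits play no role in this subsection or the next.

**Lemma 4.** *The distribution $\mathcal H$ is bracket generating at every point.*

**Proof.** $\mathcal H$ is an analytic principal $SO(3)$-connection over the connected space of shapes $(\nu,s)$. For such a connection, horizontal fields and their brackets span, at every point, $\mathcal H$ together with the Lie algebra $\mathfrak h$ of the holonomy group (Kobayashi and Nomizu, 1963, Ch. II, §10). It therefore suffices to show $\mathfrak h=so(3)$ at one shape.

Freeze the manipulator, and freeze the links at $\nu_j=e_1$. This can only reduce the holonomy group. The result is a rigid body whose pivot is displaced from the hook along $e_1$, and this displacement preserves (1). Hence we may assume $N=n=0$.

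The body angular velocity $\omega$ then satisfies
$$\mathbb I(s)\,\omega=-\sum_a m_a(r_a^0\times e_a)\dot s_a,\qquad \mathbb I(s)=\mathbb I_0+\sum_a m_a\big(|r_a|^2I-r_ar_a^T\big),$$
with $\mathbb I_0$ positive definite. Parallel transport rotates the body components of a vector with angular velocity $-\omega$. Since $e_1,e_2$ are independent,
$$\|\mathbb I(s)^{-1}\|\le \frac{C}{1+\min(s_1^2,s_2^2)} .$$
For fixed $s_2$ and $s_1\to\pm\infty$,
$$\mathbb I(s)^{-1}\to\frac{e_1e_1^T}{e_1^T\mathbb I_0e_1+m_2|e_1\times r_2|^2}.$$

Consider the square $[-\rho,\rho]^2$ as $\rho\to\infty$. By dominated convergence, transport along either side $s_1=\pm\rho$, with $s_2$ increasing, tends to the same rotation $P_1$ about $e_1$. Let $\eta\ne0$ be the signed distance of rail 2 from $\operatorname{span}(e_1,e_2)$. The angle of $P_1$ has absolute value
$$\int_{\mathbb R}\frac{m_2|\eta|\,d\xi}{e_1^T\mathbb I_0e_1+m_2(\eta^2+\xi^2)}=\frac{\pi|\eta|}{\sqrt{\eta^2+e_1^T\mathbb I_0e_1/m_2}}\in(0,\pi).$$
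The other two sides give a rotation $P_2$ about $e_2$, again with angle in $(0,\pi)$. Such a rotation preserves no line except its axis. Therefore $P_1$ and $P_2$ have no common invariant line.

Suppose $\mathfrak h\neq so(3)$, so that $\dim\mathfrak h\le1$. If $\mathfrak h=0$, transport around each square is trivial. Then $P_1$ and $P_2$ commute, so $P_2$ preserves the axis of $P_1$. This is a contradiction.

If $\dim\mathfrak h=1$, then $\mathfrak h(s)\subset\mathbb R^3$ is a parallel line field. The line $\mathfrak h(0)$ is spanned by an iterated bracket of the horizontal lifts of $\partial_{s_1},\partial_{s_2}$. The body components of this bracket are rational in $s$, so it spans $\mathfrak h$ at all but finitely many points of each diagonal $s_2=\pm s_1$.

The line spanned by a nonzero rational vector function has the same limit at both ends of the real axis. Let $\mathfrak h_+$ and $\mathfrak h_-$ be the limits on the two diagonals. Each side of the square joins one diagonal to the other, so both $P_1$ and $P_2$ exchange $\mathfrak h_+$ and $\mathfrak h_-$. If these lines coincide, both rotations preserve that line. Otherwise both preserve their common normal. Either case is a contradiction. $\blacksquare$

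### 3.2 Access to the passive links

Let $D_a$ be the vector field that increases $s_a$ at unit rate, keeps the other components of $s$ fixed, and has $\dot q=-M^{-1}A\dot s$. This value of $\dot q$ minimizes $K$, and
$$\min_{\dot q}K=\tfrac12v^TEv .$$
By rotational symmetry, $E$ and $D_a$ descend to the shape space. Let $\mathcal F$ be the family of functions
$$D_{a_1}\cdots D_{a_k}E_{12},\qquad k\ge0,\quad a_i\in\{1,2\}.$$

**Lemma 5.** *Let $N\ge1$. At every $(\nu,s)$, the differentials $d_\nu f$, $f\in\mathcal F$, span $T_\nu^*(S^2)^N$.*

**Proof.** Fix the manipulator and regard it as part of the platform. Call a point *singular* if the differentials have a nonzero common kernel there. Singular points form a closed set.

The function $f\circ\exp(tD_a)$ is analytic in $t$, with Taylor coefficients $D_a^kf/k!$. Also, the flow of $D_a$ maps fibers $s=\text{const}$ to fibers. Hence the flows of $D_1,D_2$ carry common kernels to common kernels and preserve the singular set. Suppose that this set is nonempty.

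*Step 1: sending mass 1 to infinity.* Shift $s_1$ so that $r_1^0\perp e_1$. Put $\epsilon=1/s_1$ and $\hat e=\epsilon r_1=e_1+\epsilon r_1^0$. Write the body angular velocity as $\omega=\psi\hat e+\epsilon\zeta$ with $\zeta\perp e_1$. Then $\omega\times r_1=\zeta\times\hat e$.

Let $u_j$ be the absolute velocity of joint $j$ in platform axes, with $u_0=0$. We have
$$\begin{aligned}2K={}&\sum_{j=1}^{N-1}\mu_j|u_j|^2+\int_{\rm platform}|u_N+\omega\times x|^2\,dm\\&+m_1|u_N+\zeta\times\hat e+v_1e_1|^2+m_2|u_N+\omega\times r_2+v_2e_2|^2,\end{aligned}\tag{7}$$
$$\nu_j\cdot(u_j-u_{j-1})=0,\qquad \ell_j(\dot\nu_j+\omega\times\nu_j)=u_j-u_{j-1}. \tag{8}$$
Expression (7) is polynomial in $\epsilon$. Its quadratic part in $(u,\psi,\zeta)$ is positive definite even at $\epsilon=0$. The constraints in (8) are independent, so the constrained minimizer and the minimum extend analytically to $\epsilon=0$.

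Thus $E_{12}$, $D_1$ and $D_2$ extend analytically in $(\nu,\epsilon,s_2)$, with $D_1\epsilon=-\epsilon^2$. The extended singular set is again closed and invariant. Flow along $D_2$ to any chosen $s_2$, and then along $D_1$ as $s_1\to\infty$. Since $(S^2)^N$ is compact, the singular points with $\epsilon=0$ and this $s_2$ form a nonempty compact $D_1$-invariant set $\Sigma$.

*Step 2: straightening the chain.* At $\epsilon=0$ we have $\omega=\psi e_1$. Minimizing over $\zeta$ reduces the term of mass 1 to $m_1(e_1\cdot u_N+v_1)^2$. For $v=(1,0)$ this gives
$$2K=\mathcal Q(u,\psi)+2m_1\,e_1\cdot u_N+m_1,$$
with $\mathcal Q$ a positive definite quadratic form. At the minimizer, $\mathcal Q=-m_1e_1\cdot u_N$. By (8), the function $\Phi=\sum_j\ell_j\,e_1\cdot\nu_j$ therefore satisfies
$$D_1\Phi=e_1\cdot u_N=-\mathcal Q/m_1 .$$
Let $\nu^*$ minimize $\Phi$ on $\Sigma$. Invariance gives $D_1\Phi=0$ there. Hence $(u,\psi)=0$, and $\nu^*$ is an equilibrium of $D_1$.

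Introduce multipliers $\lambda_j$ for the constraints, omitting the term with index $N+1$. The minimizer satisfies
$$\partial_{u_j}K+\lambda_j\nu_j-\lambda_{j+1}\nu_{j+1}=0 . \tag{9}$$
At $\nu^*$ this gives $\lambda_j\nu_j=-m_1e_1$ for every $j$. Consequently,
$$\nu_j^*=\sigma_je_1,\qquad \lambda_j=-m_1\sigma_j,\qquad \sigma_j=\pm1 .$$

*Step 3: choosing $s_2$.* At $\epsilon=0$, the energy splits into a part along $e_1$ and a part in the plane $e_1^\perp$. Take the first axis of this plane along the projection of $e_2$. Mass 2 projects to $(\xi,\eta)$, where $\dot\xi=|e_1\times e_2|v_2$, and $\eta\neq0$ by (1).

Let $m'$ be the mass of the platform plus $m_2$. Their projected first moment and their moment of inertia about the axis $e_1$ through the hook are
$$b=b^0+m_2(\xi,\eta),\qquad J=J^0+m_2(\xi^2+\eta^2),\qquad J^0>0 .$$
Put $b^\perp=(-b_2,b_1)$. For a planar hook velocity $u$, their contribution to the planar part of $2K$ is
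$$m'|u|^2+2\psi\,u\cdot b^\perp+J\psi^2+2m_2\dot\xi\,\big(u\cdot(1,0)-\eta\psi\big)+m_2\dot\xi^2 .$$
Minimizing over $\psi$ leaves $(u-v_2w)^TG(u-v_2w)$ plus a term independent of $u$, where
$$G=m'I-\frac{b^\perp b^{\perp T}}{J}\succ0,\qquad Gw=-m_2|e_1\times e_2|\Big((1,0)+\frac{\eta}{J}b^\perp\Big).$$

If $b\ne0$, then $G$ has distinct eigenvalues, with eigenvectors $b$ and $b^\perp$. Hence $w$ is orthogonal to no eigenvector of $G$ provided that
$$b_1\neq0,\qquad \eta|b|^2-b_2J\neq0. \tag{10}$$
The second expression is a polynomial in $\xi$. Its coefficients of $\xi^2$ and $\xi$ are $-m_2b_2^0$ and $2m_2\eta b_1^0$. If both vanish, its constant term is $-m_2\eta J^0\ne0$. Thus (10) holds for all but finitely many $s_2$, and we choose such a value in Step 1.

*Step 4: linearizing at $\nu^*$.* Write $\delta\nu_j=\sigma_j\theta_j$ with $\theta_j\perp e_1$. The planar components of (8) and (9) give the linearization of $D_1$:
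$$\sigma_j\ell_j\dot\theta_j=u_j-u_{j-1},\qquad \mu_ju_j=m_1(\theta_j-\theta_{j+1})\ \ (j<N),\qquad Gu_N=m_1\theta_N. \tag{11}$$

For general $v$, the minimizer at $\nu^*$ has $u_j=0$ for $j<N$ and $u_N=v_2w$. Only the constraints depend on $\nu$, so differentiating the constrained minimum gives
$$\delta\big(\tfrac12v^TEv\big)=\sum_j\lambda_j\,\delta\nu_j\cdot(u_j-u_{j-1})=\lambda_N(v)\,v_2\,\sigma_N\,w\cdot\theta_N .$$
The multiplier is linear in $v$, and $\lambda_N(1,0)=-m_1\sigma_N$. Comparing coefficients of $v_1v_2$ yields $\delta E_{12}=-m_1w\cdot\theta_N$.

The common kernel at $\nu^*$ is nonzero and invariant under (11). Its complexification therefore contains an eigenvector $\theta$, with some eigenvalue $z$ and with $w\cdot\theta_N=0$. By (11),
$$u_j=u_{j-1}+z\sigma_j\ell_j\theta_j,\qquad \theta_{j+1}=\theta_j-\mu_ju_j/m_1 .$$
Since $u_0=0$, all $u_j$ and $\theta_j$ are scalar multiples of $\theta_1$.

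If $\theta_N=0$, then $u_N=0$, and running the recursion backward gives $\theta=0$. Hence $\theta_N\ne0$, and $u_N=m_1G^{-1}\theta_N$ is parallel to $\theta_N$. So $\theta_N$ is an eigenvector of $G$ orthogonal to $w$, contrary to Step 3. $\blacksquare$

### 3.3 Controllability without gravity

Set $f_{\rm ext}=0$ in (2). The resulting *weightless system*, with variables $(y,p)$, has the vector fields
$$F(v)=F_0+\sum_av_aF_a+\sum_{a,b}v_av_bF_{ab} .$$
It preserves the connected manifold $Z=\{(y,p):y\in\mathcal O,\ L=0\}$. It also has a scaling symmetry. If $(y(t),p(t))$ is a solution for $v(t)$, then $(y(\lambda t),\lambda p(\lambda t))$ is a solution for $\lambda v(\lambda t)$.

**Lemma 6.** *Let $y,y'\in\mathcal O$. There is a smooth finite-dimensional family of inputs $V(t,\mathbf t)$, $0\le t\le1$, vanishing near $t=0$ and $t=1$, with the following properties. At some parameter value $\mathbf t_0$, the weightless system goes from $(y,0)$ to $(y',0)$ within $Z$. The endpoint map $\mathbf t\mapsto Z$ is a submersion at $\mathbf t_0$.*

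**Proof.** *Rank.* For a function $f(y)$, let $f^\uparrow$ be the field $\dot p=d_qf$, and put $\nabla f=M^{-1}d_qf$. For a field $Y$ on $\mathcal O$ with constant $s$-component, let $\widehat Y$ be its lift
$$\dot y=Y,\qquad \dot p=-\partial_q(p\cdot Y^q).$$
Then $F_a=\widehat{D_a}$ and $F_{ab}=\frac12E_{ab}^\uparrow$. Direct calculation gives
$$[\widehat Y,\widehat{Y'}]=\widehat{[Y,Y']},\qquad [\widehat Y,f^\uparrow]=(Yf)^\uparrow,\qquad [f^\uparrow,F_0]=\widehat{\nabla f}.$$
The Lie algebra generated by the $F(v)$ contains $F_0$, $F_a$ and $F_{ab}$. It therefore contains $f^\uparrow$ and $\widehat{\nabla f}$ for all $f\in\mathcal F$.

By Lemma 5, the $f^\uparrow$ span the $p_\nu$-directions. Every velocity can be written as $\sum_av_aD_a+M^{-1}p$, so the $D_a$ and $\nabla f$ span $\mathcal H$. For $N=0$, the $D_a$ alone do so. By Lemma 4, the Lie algebra has full rank on $Z$ at $p=0$, and hence near $p=0$.

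The map $p\mapsto\lambda p$ multiplies each of $F_0,F_a,F_{ab}$ by a nonzero constant. The rank is therefore full on all of $Z$.

*Controllability.* If $N=0$, then $F(-v)=-F(v)$ on $Z$, and Theorem 1(1) applies.

If $N\ge1$, consider $X=\frac12(F(v)+F(-v))$. This field keeps $s$ fixed and is Hamiltonian in $(q,p)$. For each $s$, its energy sublevel sets are compact. Since $\mathcal O=Q\times\mathcal S$, it is complete on $Z$. It conserves the submersion $L$, so the Liouville volume induces an invariant volume on $Z$. By Poincaré's theorem, its recurrent points are dense.

Theorem 1(2) allows us to add $X$, then $-X$, and then $-F(v)=F(-v)-2X$. Parts (1) and (3) now show that piecewise constant $v$ joins any two points of $Z$.

*Smooth inputs.* Start from $(y,0)$ with a concatenation given by Theorem 1(4), and continue it to $(y',0)$. The endpoint is a submersion in the durations $\mathbf t=(t_i)$. Both ends have $p=0$, so scaling lets us assume $\sum t_i<1$.

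Multiply each constant input by a bump function $\chi_1\in C_c^\infty(0,1)$, $0\le\chi_1\le1$, rescaled to its time interval. As $\chi_1\to1$ in $L^1$, the trajectories converge uniformly, and the endpoint map converges in $C^1$ near the nominal durations. For a suitable $\chi_1$, the new endpoint map therefore equals $(y',0)$ at a nearby $\mathbf t_0$ and is a submersion there.

Finally, prefix an interval of length $1-\sum t_i$ with $v=0$. The point $(y,0)$ does not move during this interval. $\blacksquare$

### 3.4 Fast transfers and proof of the main result

We return to the full system (2). The next lemma sets every variable except $L$ in an arbitrarily short time.

**Lemma 7.** *Fix $y,y'\in\mathcal O$, a constant $d$, and $B>0$. There are a neighborhood $U$ of $y$ and a compact set $\mathcal C\subset\mathcal O$ such that the following holds for all small $\delta>0$.*

*Take any initial state with configuration in $U$ and $|p|,|v|\le B$, and any targets $p_\nu',v'$ of norm at most $B$. Some input on $[0,\delta]$, constant near both ends, keeps the configuration in $\mathcal C$ and ends with $(y,p_\nu,v)=(y',p_\nu',v')$. The final state depends continuously on the initial state.*

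*If $d$ is perturbed by a measurable torque of norm at most $B$, the same input keeps the configuration in $\mathcal C$, and the final $(y,p_\nu)$ changes by $O(\delta)$.*

**Proof.** Put $t=\delta\tilde t$, $\tilde p=\delta p$ and $\tilde v=\delta v$. Then (2) becomes the weightless system with the additional force $\delta^2f_{\rm ext}$.

Let $\chi_2$ be smooth, equal to $1$ near $0$ and equal to $0$ near $1$. Apply
$$\tilde v(\tilde t)=V(\tilde t,\mathbf t)+\chi_2(\tilde t)\,\delta v(0)+\chi_2(1-\tilde t)\,\delta v' .$$
The final $(y,\tilde p_\nu)$ is a smooth function of $\mathbf t$, the initial configuration, and the small quantities $\delta p(0),\delta v(0),\delta v',\delta^2$. When these quantities vanish and the initial configuration is $y$, it is the endpoint map of Lemma 6.

The implicit function theorem gives a smooth choice of $\mathbf t$ near $\mathbf t_0$ for which the endpoint is $(y',\delta p_\nu')$. The trajectory stays close to the nominal one, which provides $\mathcal C$.

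By Gronwall's inequality, a bounded perturbation of $d$ changes $(y,\tilde p)$ by $O(\delta^2)$. This proves the last statement. $\blacksquare$

**Proof of Theorem 2.** *Openness.* Suppose that $\tau(y)$ is not interior to $\Gamma$ for some $y\in\mathcal O$. A supporting line gives a horizontal unit vector $e$ such that $e\cdot c$ attains its maximum over $\mathcal O$ at $y$.

The vector $c$ is affine in $s_1$ with slope $m_1Re_1$. Hence $e\cdot Re_1=0$, and nearby configurations that differ only in $s_1$ are also maxima. Stationarity under rotations gives $c\times e=0$ at all of them. This implies $Re_1\times e=0$, a contradiction. Thus $\tau(\mathcal O)$ lies in the interior of $\Gamma$, and so does its convex hull $\Gamma$.

*Necessity.* By (3), the left side of (6) is the time average of $\tau$ along the motion. It therefore belongs to $\Gamma$.

*Sufficiency.* Let $\bar\tau$ denote the left side of (6). Choose a triangle in $\Gamma$ whose interior contains a closed disc $\Delta$ centered at $\bar\tau$. Each vertex is a finite convex combination of values of $\tau$. Barycentric coordinates then give configurations $y_1,\dots,y_k\in\mathcal O$ and continuous weights $\alpha_i\ge0$ with
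$$\sum_i\alpha_i(\hat\tau)=1,\qquad \sum_i\alpha_i(\hat\tau)\,\tau(y_i)=\hat\tau\qquad(\hat\tau\in\Delta).$$

For a large integer $l$, put $\delta=l^{-2}$ and $T'=T-(kl+1)\delta$. Given $\hat\tau\in\Delta$, run through $i=1,\dots,k$ a total of $l$ times. For each $i$, do the following.

1. Use Lemma 7 to reach $y=y_i$, $p_\nu=0$, $v=0$ in time $\delta$.
2. Keep $v=0$ for a time $\alpha_i(\hat\tau)T'/l$.

Finish with one more transfer, to the target values of $y$, $p_\nu$ and $v$. The input is smooth, and its total duration is $T$.

This schedule is well defined for large $l$. Indeed, (3) bounds $|L|$ by $|L_0|+T(\sup_{\mathcal O}|\tau|+|d|)$, independently of $l$. During each waiting phase, the configuration therefore stays within $O(1/l)$ of $y_i$, and $p_\nu=O(1/l)$. Only finitely many pairs $(y,y')$ occur in Lemma 7, so the lemma applies at every transfer with one fixed $B$.

The transfers take a total time $O(1/l)$. Integrating (3) gives
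$$L(T)=L_0+Td+T\hat\tau+\varrho_l(\hat\tau),$$
where $\varrho_l$ is horizontal, continuous, and $O(1/l)$ uniformly on $\Delta$. For large $l$, the map $\hat\tau\mapsto\bar\tau-\varrho_l(\hat\tau)/T$ sends $\Delta$ into itself. Brouwer's theorem gives a fixed point, at which $L(T)=L_1$. All other variables equal their targets by construction. $\blacksquare$

### 3.5 Feedback against unknown wind

The same transfers yield a feedback that needs no measurement of $d$. Call a family of motions *confined* if, for all $t\geq0$, their configurations stay in one compact subset of $\mathcal O$ and their velocities are uniformly bounded.

**Theorem 8.** *Assume (1), and let $\mathcal O$ be as in Section 2.1. Let $\mathcal W\subset\mathbb R^3$ be nonempty and compact, and fix an initial state with configuration in $\mathcal O$.*

1. *If $-\mathcal W\subset\Gamma$, there is a sampled-data state feedback under which the motions for all measurable $d(t)\in\mathcal W$ are confined. Its actuator forces are uniformly bounded.*
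2. *Otherwise, there is a constant $d\in\mathcal W$ for which no input gives a confined motion.*

The condition in (1) requires $d$ to be horizontal. Any yaw torque of the wind must thus be canceled by the propellers.

**Proof.** For (2), choose $d\in\mathcal W$ with $-d\notin\Gamma$. If the configuration stays in a compact set $\mathcal C\subset\mathcal O$, then $-d$ has positive distance from $\operatorname{conv}\tau(\mathcal C)$. By (3), $|L|$ grows linearly, so the velocities are unbounded.

For (1), recall that $\Gamma$ is open. Hence there are $\kappa>0$ and $y_1,\dots,y_k\in\mathcal O$ such that $\operatorname{conv}\{\tau(y_i)\}$ contains the closed horizontal $\kappa$-neighborhood of $-\mathcal W$. For every horizontal $\Lambda$ and every $d\in\mathcal W$, it follows that
$$\min_i\Lambda\cdot\tau(y_i)+\Lambda\cdot d\le-\kappa|\Lambda| . \tag{12}$$

Let $t_s$ be the sampling period. At each sampling instant, let $\Lambda$ be the horizontal part of $L$, and choose an index $i$ attaining the minimum in (12). Apply the transfer of Lemma 7 to $(y,p_\nu,v)=(y_i,0,0)$, computed for $d=0$ with $\delta=t_s^2$. Then keep $v=0$ until the next sample.

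The vertical part of $L$ is constant. Suppose inductively that $|\Lambda|\le|\Lambda(0)|+1$. After the transfer and until the next sample, $(y,p_\nu)$ stays within $O(t_s)$ of $(y_i,0)$. Hence the next transfer is defined when $t_s$ is small. By (3) and (12), the next sampled value satisfies
$$|\Lambda^+|^2\le|\Lambda|^2-2\kappa t_s|\Lambda|+Ct_s^2,$$
with $C$ independent of $t_s$ and of the wind.

If $|\Lambda|\ge Ct_s/\kappa$, then $|\Lambda^+|\le|\Lambda|$. Otherwise $|\Lambda^+|=O(t_s)$. The induction therefore closes for small $t_s$. With $t_s$ fixed, Lemma 7 and its construction confine the configuration and bound $p$, $v$ and $\dot v$. The actuator forces are then bounded as well. $\blacksquare$

The following remarks discuss variations of the assumptions.

**Remark 9.** One mass is not enough for Theorem 2 when $N=n=0$. Lock mass 2 and write $R=\tilde R\,P(s_1)$, where $P(s_1)$ is the attitude along a motion with $L=0$. Then $\tilde R$ turns at a rate of at most $\|\mathbb I_0^{-1}\|\,|L|$. Starting from rest, the attitudes reachable in time $T$ lie within $O(T^2)$ of a curve.

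**Remark 10.** Some condition on the rails is needed. Let $n=0$ and $d=0$, and suppose that the hook and both rails lie in a mirror plane of the platform. A motion that starts in a vertical plane, with the mirror plane aligned to it, remains planar for every input. Condition (1) excludes this case, but it is not claimed to be necessary.

**Remark 11.** The constructed motions may require very large speeds and forces, and they may put links in compression. With bounded actuators or wires that can only pull, (6) remains necessary and $T^*$ remains a lower bound. Sufficiency is not claimed in those settings.

## 4. Application to the Motivating Example

Consider again Section 2.2. Let $\mathcal O_\varepsilon$ consist of the configurations with $|s_a|<\bar s$ and with attitude within an angle $\varepsilon>0$ of $R=I$. By (4), the set $\Gamma$ contains the rectangle
$$\Gamma_0=\Big\{\sum_a\tau_a\,e_3\times e_a:\ |\tau_a|<gm_a\bar s\Big\}.$$
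It also lies within $O(\varepsilon)$ of this rectangle.

### 4.1 Stopping the masses with a nearly level platform

Let $d=0$, and suppose that the platform is level and still while the masses oscillate. By (4) and Theorem 2, the whole system can be brought to its equilibrium within $\mathcal O_\varepsilon$ in any time
$$T>\frac{h\,\max_a|\dot s_a(0)|}{g\bar s}.$$
The minimum time converges to this bound as $\varepsilon\to0$.

If the oscillation fits within the stroke, then $|\dot s_a|<\bar s\sqrt{g/h}$, so $T=\sqrt{h/g}$ suffices. For the 10 m suspension of Kim et al. (2018), this is about one second. Thus the masses can never be stopped with the attitude held exactly, whereas every positive tolerance permits a stopping time independent of that tolerance.

### 4.2 Wind threshold

Let the wind torque act about the pitch axis, with magnitude at most $\bar d$. Theorem 8 keeps the system in $\mathcal O_\varepsilon$ whenever
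$$\bar d<gm_1\bar s ,$$
for every $\varepsilon>0$. If $\bar d>gm_1\bar s$, confinement is impossible for small $\varepsilon$.

For the linearized model (5), the tolerable amplitude is at most $|1-h/h^*|$ times this threshold, and it is zero at $h=h^*$. As an illustration, take $m_1=10$ kg, $\bar s=0.5$ m and $|1-h/h^*|=0.03$. The nonlinear threshold is about 49 Nm, while the bound for the linearized model is about 1.5 Nm.

## 5. Conclusion

This paper determined the exact reachable set of a hanging platform with two moving masses, for a suspension made of any number of rigid links. Under condition (1), and without bounds on speed or force, angular momentum balance is the only restriction, however light the masses and however short their rails. The minimum damping time and the tolerable wind torques are both given by the convex hull of the admissible gravity torques. For the directly suspended platform, these statements also hold under arbitrarily tight open attitude constraints. The corresponding problems for wires that can go slack, and for constraints on the passive coordinates when $N\ge1$, are not resolved here.
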